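# Size Lower Bounds for Value Function Relaxations of the Dynamic Knapsack Problem with Stochastic Item Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds for the dynamic knapsack problem with random item sizes are often obtained by restricting the value function to the span of a few basis functions. Blado and Toriello showed that an affine approximation, the MCK bound, is asymptotically tight, and strengthened it with quadratic terms. We determine how much larger approximations can gain. We consider instances with $n$ items whose mean sizes are bounded below, whose mean residual sizes are bounded above, and whose values are at most their mean sizes. At each capacity level we allow $K$ basis functions, which are either arbitrary but fixed in advance, or are interaction terms selected after seeing the instance.

For fixed $d$, polynomials of degree $d$ leave an additive gap of at most $\Gamma_d\sigma+o(\sqrt n)$. Here $\sigma^2$ is the variance of the total size and $\Gamma_d=\Theta(1/d)$ is a Gaussian approximation constant. No approximation of either kind with $K\le n^{d+1-\epsilon}$ achieves a smaller constant. In particular, $n^{4-\epsilon}$ basis functions do not improve the leading term of the worst-case MCK gap, while quartic polynomials remove more than 63% of it. We also show that the worst-case gap is $\Omega(\sqrt n/\log K)$ for $K$ up to $e^{cn}$, where $c>0$ is an absolute constant.

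## 1 Introduction

In the dynamic knapsack problem with stochastic item sizes, items are tried one at a time. An item's size becomes known when it is tried, and the first overflow ends the process. The problem has an exact linear programming formulation with a variable for every state, and restricting these variables to a linear space gives an upper bound on the optimal value.

Blado and Toriello [4] analyze two such bounds. For the affine *multiple-choice knapsack* (MCK) bound they prove asymptotic tightness, with an additive gap of $O(\sqrt n)$ when the capacity equals the total mean size. They then add a variable for every pair of items, and find that the resulting quadratic bound is often better on small and medium instances. They close by asking how the approximation could be refined systematically.

We ask what such refinements can achieve. The *width* of an approximation is the number of basis functions it uses at each capacity level. We treat *fixed* bases, which are arbitrary but do not depend on the item data, and *sparse* approximations, which may select any interaction terms after seeing the instance. Let $\sigma^2$ be the variance of the total item size. Under Assumption 3.1, which consists of conditions from [4], we prove the following.

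i) For fixed $d$, polynomials of degree $d$ have gap at most $\Gamma_d\sigma+o(\sqrt n)$ (Theorem 3.4). Every fixed or sparse approximation of width at most $n^{d+1-\epsilon}$ has gap at least $(\Gamma_d-o(1))\sigma$ on some instances with $\sigma^2=n/12$ (Theorem 4.6). The constants satisfy
$$\Gamma_1=\Gamma_2=\Gamma_3=1/\sqrt{2\pi}\approx0.399,\qquad 0.110<\Gamma_4<0.146,\qquad \Gamma_d=\Theta(1/d).$$
So the quadratic bound, the pseudo-polynomial bound of [12], and even the full cubic bound have the same worst-case leading term as MCK. The first improvement occurs at degree four.

ii) Every fixed or sparse approximation of width $2\le K\le e^{cn}$ has worst-case gap $\Omega(\sqrt n/\log K)$ (Theorem 4.10). A gap of $n^{1/2-\delta}$, for $0<\delta\le1/2$, therefore requires width $\exp(\Omega(n^\delta))$.

The lower bounds are unconditional and use only item sizes 1 and 2. Some restriction on the basis is necessary, because one function tailored to the instance gives a constant gap (Remark 3.5).

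After reviewing related work, we define the bounds and constants in Section 2. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 lists open questions, and the appendix estimates $\Gamma_d$.

### 1.1 Literature Review

Dean, Goemans and Vondrák [7] gave linear programming bounds within a constant factor of the optimum, and Ma [12] studied a pseudo-polynomial bound. The value function approach [8] was applied to this problem in [3, 4], the closest earlier work. An exact algorithm that refines the approximation by pricing new variables appears in [5]. Our results on sparse approximations apply, whatever the pricing rule, to any such method whose columns are interaction terms multiplied by functions of capacity.

Balseiro and Brown [1] bound the loss of the greedy policy through information relaxations, which lie outside the classes studied here. For restless bandits, Yan, Wang and Ying [16] exhibit a square-root gap for the fluid relaxation and improve on it with a Gaussian approximation. Their lower bound concerns one relaxation, whereas ours cover all fixed or sparse approximations of a given width.

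The principle that low-degree polynomials are optimal for their size is known in other settings. These include linear programs for constraint satisfaction [6], random feature models in $L^2$ [10], and statistical query learning [9]. Extension complexity bounds, such as [6] and the recent exponential bound for knapsack polytopes [15], count inequalities. They do not cover our programs, which have exponentially many inequalities to begin with.

Our proofs borrow the $L^2$ dimension argument of [2, 11], and use hypercontractivity and random restrictions [14]. The link between a relaxation's gap and one-sided $L^1$ approximation comes from [8]. The ingredients added here are an instance in which an optimal policy records the size noise in the set of remaining items, a one-sided $L^1$ dimension bound with sharp constant, and matching feasible solutions.

## 2 Problem Formulation and Preliminaries

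An instance has capacity $b>0$ and items $N=\{1,\dots,n\}$, with values $c_i$ and independent sizes $A_i\ge0$. Let $v^*_M(s)$ be the optimal expected value with remaining items $M$ and remaining capacity $s$, and let $\mathrm{OPT}=v^*_N(b)$. We call a function $v\ge0$ *feasible* if
$$v_M(s)\ \ge\ \mathsf E\big[(c_i+v_{M\setminus i}(s-A_i))\,\mathbf 1\{A_i\le s\}\big],\qquad i\in M\subseteq N,\ s\in[0,b].\tag{1}$$
By induction on $|M|$, every feasible $v$ satisfies $v\ge v^*$.

**Notation.** We write $\mu_i=\mathsf EA_i$, $\mu(M)=\sum_{i\in M}\mu_i$, $A(M)=\sum_{i\in M}A_i$, $\sigma^2=\operatorname{Var}A(N)$ and $[h]=\{1,\dots,h\}$. Greedy denotes the expected value of inserting items in non-increasing order of $c_i/\mu_i$. The variable $G$ is standard normal, with density $\varphi$. The letter $C$ denotes constants that may change between occurrences.

### 2.1 Bounds of Limited Width

Each bound below is the infimum of $v_N(b)$ over feasible $v$ of a restricted form.

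- A *fixed-basis bound of width $K=K(n)$* specifies, for each $(n,b,s)$, a linear space of functions on $2^N$ of dimension at most $K$. The function $M\mapsto v_M(s)$ must lie in that space.
- The *sparse bound of width $K$* requires each function $M\mapsto v_M(s)$ to be a linear combination of at most $K$ *interaction terms* $\mathbf 1\{U\subseteq M,\ U'\cap M=\varnothing\}$. The sets $U,U'$ may have any size and may depend on $s$ and on the whole instance.
- The bound $\mathrm{Poly}_d$ requires $v$ to have *degree $d$*, meaning $v_M(s)=\sum_{U\subseteq M,\,|U|\le d}r_U(s)$ for some functions $r_U$. This is a fixed-basis bound of width $O(n^d)$, and its basis consists of interaction terms.

The MCK bound [3] uses
$$v_M(s)=qs+r_0+\sum_{i\in M}r_i.\tag{2}$$
The pseudo-polynomial bound for integer data replaces $qs+r_0$ by a non-decreasing function of $s$. Both are at least $\mathrm{Poly}_1$, and the quadratic bound of [4] is at least $\mathrm{Poly}_2$. Our lower bounds use integer data and only the constraints at integer capacities.

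### 2.2 Gaussian Constants

For $a\in\mathbb R$ let $f_a(t)=\min\{t,a\}$. Define
$$\gamma_d(a)=\inf\big\{\mathsf E[p(G)-f_a(G)]:\ p\text{ a polynomial},\ \deg p\le d,\ p\ge f_a\text{ on }\mathbb R\big\},\qquad \Gamma_d=\sup_a\gamma_d(a).$$

**Proposition 2.1.** *We have $\Gamma_1=\Gamma_2=\Gamma_3=\gamma_3(0)=1/\sqrt{2\pi}$, $\ 0.110<\Gamma_4<0.146$, and $\Gamma_d=\Theta(1/d)$.*

The proof is in Appendix A.

## 3 Asymptotic Analysis

Fix constants $0<\underline\mu\le1$ and $\kappa\ge2$.

**Assumption 3.1.** Every item satisfies

i) $\mu_i\ge\underline\mu$,

ii) $\mathsf E[A_i-s\mid A_i>s]\le\kappa$ whenever $s\ge0$ and $\mathsf P(A_i>s)>0$, and

iii) $c_i\le\mu_i$.

These are Assumptions 3.1, 3.3 and 3.10 of [4], with values rescaled. Condition ii) gives $\mu_i\le\kappa$ and $\mathsf E(A_i-s)^+\le\kappa\,\mathsf P(A_i>s)$. Integrating the latter against $j(j-1)s^{j-2}$ gives $\mathsf EA_i^j\le j\kappa\,\mathsf EA_i^{j-1}$. Thus each moment of $A_i$ is uniformly bounded, and so is each moment of $(A(M)-\mu(M))/\sqrt n$.

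We first remove the overflow event from (1). For a function $w$ on $2^N\times\mathbb R$ and $i\in M$, define the *drift*
$$\Delta_iw(M,s)=\mathsf E\,w(M\setminus i,s-A_i)-w(M,s).$$

**Lemma 3.2.** *Suppose $w(M,s)\ge\min\{s,0\}$ for all real $s$, and $\Delta_iw(M,s)\le-c_i$ for all $i\in M$ and $s\in[0,b]$. Then $v=w+\kappa$ is feasible.*

*Proof.* Clearly $v\ge0$ for $s\ge0$. By condition ii),
$$\mathsf E[v_{M\setminus i}(s-A_i)\mathbf 1\{A_i>s\}]\ge\mathsf E[(\kappa+s-A_i)\mathbf 1\{A_i>s\}]\ge0.$$
Hence $v_M(s)\ge c_i+\mathsf E\,v_{M\setminus i}(s-A_i)$ implies (1). □

The main step treats instances in which every ratio $c_i/\mu_i$ is 0 or 1.

**Lemma 3.3.** *Fix $d\ge1$. Suppose Assumption 3.1 holds and $c_i=\mu_i\mathbf 1\{i\in H\}$ for some $H\subseteq N$. There is a feasible $v$ of degree $d$ with*
$$v_N(b)\le\mathsf E\min\{b,A(H)\}+\Gamma_d\sigma+o(\sqrt n),$$
*where the error term depends only on $n,d,\underline\mu,\kappa$. For $d\le3$, $v$ can be taken of the form (2).*

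*Proof.* It suffices to prove the bound along a subsequence of any sequence of instances with $n\to\infty$. So we may assume
$$\operatorname{Var}A(H)/n\to\tau^2<\infty,\qquad (b-\mu(H))/\sqrt n\to\zeta\in[-\infty,\infty].$$
Note that $\tau\sqrt n\le\sigma+o(\sqrt n)$.

*Affine solutions.* Both $w=s$ and $w=\mu(M\cap H)$ satisfy Lemma 3.2. The better of the resulting bounds exceeds $\mathsf E\min\{b,A(H)\}$ by
$$\kappa+\min\{\mathsf E(b-A(H))^+,\ \mathsf E(A(H)-b)^+\}.$$
This minimum is at most $\sqrt{\operatorname{Var}A(H)}$, and also at most $\operatorname{Var}A(H)/|b-\mu(H)|$. It is therefore $o(\sqrt n)$ if $\tau=0$ or $|\zeta|=\infty$.

Otherwise put $a=\zeta/\tau$. Then $b=O(n)$, and by the central limit theorem $(b-A(H))/\sqrt n$ converges in distribution to $\tau(a-G)$, with all moments bounded. The minimum divided by $\sqrt n$ tends to $\tau\mathsf E(G-|a|)^+\le\tau/\sqrt{2\pi}$. This settles $d\le3$.

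*A polynomial solution.* Let $d\ge4$, $D=2\lfloor d/2\rfloor$ and $\eta>0$. Choose $p\ge f_a$ with $\deg p\le d$ and $\mathsf E[p(G)-f_a(G)]\le\Gamma_d+\eta$. A majorant of $f_a$ cannot have odd degree above 1, so $\deg p\le D$. The polynomial $P(t)=t+\tau(p(a-t/\tau)-a)$ satisfies
$$P(t)-\min\{t,0\}=\tau\,(p-f_a)(a-t/\tau)\ge0.$$
Let $L=N\setminus H$ and $\xi_i=(\mu_i-A_i)/\sqrt n$, and define
$$z=z(M,s)=\frac{s+\mu(L\setminus M)-\mu(M\cap H)}{\sqrt n},\qquad Q_M(t)=\mathsf E\,P\Big(t+\sum_{i\in M\cap H}\xi_i\Big),$$
$$u(M,s)=\mu(M\cap H)+\sqrt n\,Q_M(z).$$
For every realization of the sizes, $z+\sum_{i\in M\cap H}\xi_i$ is affine in the indicator vector of $M$. Hence $u$ has degree $D$. The choice of $P$ gives
$$u(M,s)\ge\mathsf E\min\{s+\mu(L\setminus M),\,A(M\cap H)\}\ge\min\{s,0\},\tag{3}$$
$$u(N,b)\le\mathsf E\min\{b,A(H)\}+\big(\tau(\Gamma_d+\eta)+o(1)\big)\sqrt n.\tag{4}$$

Inserting any item $i$ changes $z$ to $z+\xi_i$. If $i\in H$, then $\mathsf E\,Q_{M\setminus i}(z+\xi_i)=Q_M(z)$. If $i\in L$, then $Q_{M\setminus i}=Q_M$, and we expand $Q_M(z+\xi_i)$ in powers of $\xi_i$. The coefficients of $Q_M$ are bounded uniformly in $n$ and $M$, and $\mathsf E\xi_i=0$. We obtain
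$$\Delta_iu=-\mu_i\quad(i\in H),\qquad \Delta_iu\le C_p\,n^{-1/2}(1+z^{D-2})\quad(i\in L).\tag{5}$$

*Restoring feasibility.* The drift for $i\in L$ may be positive, and we cancel it with a barrier. Let $\ell(s)=(s+\kappa)\mathbf 1\{s\ge0\}$ and $\Psi(M,s)=\ell(s)(1+z^D)\ge0$. For $s\in[0,b]$, put $Y=\ell(s-A_i)-\ell(s)$. Then $|Y|\le A_i+\kappa$, and $\mathsf EY\le-\mu_i$ by condition ii). Since $\ell(s)=O(n)$,
$$\begin{aligned}\Delta_i\Psi&=(1+z^D)\,\mathsf EY+\ell(s)\,\mathsf E[(z+\xi_i)^D-z^D]+\mathsf E\big[Y((z+\xi_i)^D-z^D)\big]\\&\le-\underline\mu z^D+C(1+|z|^{D-1})\ \le\ C_1-\underline\mu z^D/2,\end{aligned}$$
where $C_1$ does not depend on $p$ or $\eta$. With $\lambda=n^{-1/4}$, set
$$w=(1-\lambda)u+\lambda s+\eta\,n^{-1/2}\,(\Psi+C_1|M|).$$
This function has degree $D$, and $w\ge\min\{s,0\}$ by (3). For $i\in H$, (5) gives $\Delta_iw\le-\mu_i$. For $i\in L$ it gives
$$\Delta_iw\le n^{-1/2}\big[C_p(1+z^{D-2})-\eta\underline\mu z^D/2\big]-n^{-1/4}\underline\mu.$$
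The bracket is bounded above in $z$, so this drift is negative at every state once $n$ is large. By Lemma 3.2, $w+\kappa$ is feasible.

At the initial state, $|b-u(N,b)|=O(\sqrt n)$ and $\Psi+C_1n\le C_2n$, with $C_2$ independent of $\eta$. Thus $w(N,b)\le u(N,b)+O(n^{1/4})+C_2\eta\sqrt n$. Apply (4) and let $\eta\to0$. □

**Theorem 3.4.** *Fix $d\ge1$. Uniformly over all capacities and all instances satisfying Assumption 3.1,*
$$\mathrm{Poly}_d-\mathrm{OPT}\ \le\ \mathrm{Poly}_d-\mathrm{Greedy}\ \le\ \Gamma_d\,\sigma+o(\sqrt n).$$
*For $d\le3$, the same holds with MCK in place of $\mathrm{Poly}_d$.*

*Proof.* Order the items so that $\rho_i=c_i/\mu_i$ is non-increasing. Put $\rho_{n+1}=0$ and $\alpha_h=\rho_h-\rho_{h+1}\ge0$. Then $\sum_h\alpha_h\le1$ and $c_i=\sum_h\alpha_h\mu_i\mathbf 1\{i\le h\}$. If $v^h$ is given by Lemma 3.3 for $H=[h]$, then $\sum_h\alpha_hv^h$ is feasible for the values $c$.

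Let $S_i=A([i])$. Pointwise, $\min\{b,S_h\}\le\sum_{i\le h}A_i\mathbf 1\{S_{i-1}\le b\}$. The events $\{S_{i-1}\le b<S_i\}$ are disjoint, so
$$\mathsf E\min\{b,S_h\}\le\sum_{i\le h}\mu_i\mathsf P(S_{i-1}\le b)\le\sum_{i\le h}\mu_i\mathsf P(S_i\le b)+\kappa.$$
Summing with weights $\alpha_h$ yields
$$\sum_h\alpha_h\,\mathsf E\min\{b,S_h\}\le\mathrm{Greedy}+\kappa,\tag{6}$$
and the theorem follows. □

**Remark 3.5.** The function $w(M,s)=\sum_h\alpha_h\mathsf E\min\{s,A(M\cap[h])\}$ also satisfies Lemma 3.2, because its $h$-th expectation has drift $-\mu_i$ for $i\le h$ and non-positive drift for $i>h$. By (6), this one function certifies $\mathrm{OPT}\le\mathrm{Greedy}+2\kappa$; compare [1]. So the gaps of order $\sqrt n$ below come from the relaxations and not from the greedy policy.

## 4 Lower Bounds

We give the cube $\Omega_m=\{-1,1\}^m$ the uniform measure. We write $xy$ for the coordinatewise product and $T(y)=m^{-1/2}\sum_jy_j$. Throughout this section, $n=3m$ is a multiple of 12.

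### 4.1 Structural Properties

For $x\in\Omega_m$ and an even integer $s_0\ge0$, the instance $I(x,s_0)$ has three items for each $j\in[m]$:

- a random item $(j,0)$ of size $(3+\varepsilon_j)/2$, where the $\varepsilon_j$ are independent fair signs;
- two deterministic items $(j,+1)$ and $(j,-1)$, of sizes $(3+x_j)/2$ and $(3-x_j)/2$.

Each item's value equals its mean size, and $b=3m+s_0$. All sizes are 1 or 2, Assumption 3.1 holds, and $\sigma=\sqrt m/2=\sqrt{n/12}$. Changing $x$ only relabels the items. We define $a_m$ by $s_0=3m/2+a_m\sigma$, so that $a_m=0$ means $b=\mu(N)$.

An optimal policy can follow each random item with the deterministic item that cancels its deviation from the mean. The remaining capacity then carries no information, and the approximation has to recover the accumulated noise from the set of remaining items. The next lemma makes this precise.

**Lemma 4.1.** *Let $v$ be feasible for $I(x,s_0)$. For $y\in\Omega_m$, put $M_y=\{(j,y_j):j\in[m]\}$ and $R(y)=(v_{M_y}(s_0)-3m/2)/\sigma$. Then $R(y)\ge f_{a_m}(T(xy))$ for every $y$, and*
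$$v_N(b)-\mathrm{OPT}\ \ge\ \sigma\,\mathsf E_y\big[R(y)-f_{a_m}(T(xy))\big].$$

*Proof.* The items of $M_y$ have total size $3m/2+\sigma T(xy)$. If this is at least the even number $s_0$, we can fill capacity $s_0$ exactly by inserting items of size 2 first. Hence $v^*_{M_y}(s_0)\ge3m/2+\sigma f_{a_m}(T(xy))$, which gives the first claim.

Every item satisfies $c_i\mathsf P(A_i\le s)\le\mathsf E\min\{s,A_i\}$. The only case that is not immediate is a random item with $1\le s<2$, where the left side is $3/4$ and the right side is at least 1. Moreover,
$$\min\{s,A(M)\}=\min\{s,A_i\}+\mathbf 1\{A_i\le s\}\min\{s-A_i,A(M\setminus i)\}.$$
So $\mathsf E\min\{s,A(M)\}$ is feasible. Since $A(N)=9m/2+\sigma T(\varepsilon)$,
$$\mathrm{OPT}\le9m/2+\sigma\,\mathsf Ef_{a_m}(T).$$

Now, for $j=1,\dots,m$, insert $(j,0)$ and then the item of the $j$-th deterministic pair that has size $(3-\varepsilon_j)/2$. Each round uses capacity exactly 3 and earns expected value 3. The final state is $(M_y,s_0)$ with $y=x\varepsilon$, which is uniform on $\Omega_m$. Iterating (1) along this policy gives
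$$v_N(b)\ge3m+\mathsf E_y\,v_{M_y}(s_0)=9m/2+\sigma\,\mathsf ER.$$
Subtracting proves the second claim. □

For a fixed-basis bound of width $K$, the function $R$ lies in a space of dimension at most $K+1$ that does not depend on $x$. For the sparse bound, $R$ is a linear combination of at most $K+1$ indicators of subcubes. The next two lemmas handle these two cases.

We write $\hat\phi(S)$ for the coefficient of $\chi_S(y)=\prod_{j\in S}y_j$ in a function $\phi$ on $\Omega_m$, and $\phi^{=j}=\sum_{|S|=j}\hat\phi(S)\chi_S$.

**Lemma 4.2.** *Let $V$ be a space of functions on $\Omega_m$ of dimension at most $k$.*

*(a) For $0<\delta<1$, there is a set $\Lambda$ with $\mathsf P(\Lambda)\ge1-\delta$ such that $|R(y)|\le(k/\delta)\|R\|_1$ for all $R\in V$ and $y\in\Lambda$.*

*(b) If $\phi_x\in V$ for every $x\in\Omega_m$, then for any function $W$ on $\Omega_m$,*
$$\big|\mathsf E_{x,y}[\phi_x(y)W(xy)]\big|\le\sqrt k\,\max_x\Big(\sum_S\hat\phi_x(S)^2\,\hat W(S)^2\Big)^{1/2}.$$

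*Proof.* (a) Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Take such a basis $(e_l)$ of $(V,\|\cdot\|_1)$. Then $|R|\le\|R\|_1\sum_l|e_l|$ pointwise. Let $\Lambda=\{\sum_l|e_l|\le k/\delta\}$ and apply Markov's inequality.

(b) The functions
$$\psi_x(u)=\mathsf E_y[\phi_x(y)W(uy)]=\sum_S\hat\phi_x(S)\hat W(S)\chi_S(u)$$
lie in a common space of dimension at most $k$. If $(e_l)$ is an orthonormal basis of that space, then $|\psi_x(x)|\le\|\psi_x\|_2(\sum_le_l(x)^2)^{1/2}$. The last factor has mean at most $\sqrt k$. □

For sparse approximations we use a *pair restriction*. Split the coordinates of a uniform $y\in\Omega_m$ into $m/2$ fixed pairs. Reveal which pairs have equal entries, and reveal the entries of all other pairs. The number $m'$ of equal pairs is $\mathrm{Binomial}(m/2,1/2)$. Given the revealed information, their common values form a uniform $y'\in\Omega_{m'}$. For $m'>0$,
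$$f_a(T(y))=\beta f_{a/\beta}(T(y')),\qquad\beta=2\sqrt{m'/m}.\tag{7}$$

**Lemma 4.3.** *Let $R$ be a linear combination of $k$ subcube indicators. With probability at least $1-k(2/3)^D$, its pair restriction is a sum of $k$ functions that each depend on at most $D$ coordinates of $y'$.*

*Proof.* Fix a subcube. Independently, each pair that it constrains is equal with probability $1/2$, and is unequal and consistent with the subcube with probability at most $1/4$. Let $J$ count the constrained pairs that are equal, and let $\mathcal E$ be the event that all other constrained pairs are consistent. Since $\frac32\cdot\frac12+\frac14=1$, we have $\mathsf E[(3/2)^J\mathbf 1_{\mathcal E}]\le1$. Hence $\mathsf P(\mathcal E,\ J>D)\le(2/3)^D$.

Off $\mathcal E$ the restricted indicator vanishes, and on $\mathcal E$ it depends on at most $J$ coordinates. A union bound finishes the proof. □

### 4.2 Polynomial Width

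We use hypercontractivity in the following form [14, Theorems 9.21 and 9.22]. If $\psi$ has degree at most $j$ on $\Omega_m$ and $q\ge2$, then
$$\|\psi\|_q\le(q-1)^{j/2}\|\psi\|_2,\qquad\|\psi\|_2\le e^j\|\psi\|_1.\tag{8}$$
Hölder's inequality gives $\|\phi^{=j}\|_2^2\le\|\phi\|_{q/(q-1)}\|\phi^{=j}\|_q$ and $\|\phi\|_{q/(q-1)}\le\|\phi\|_1^{1-2/q}\|\phi\|_2^{2/q}$. Consequently,
$$\|\phi\|_1\le C\ \text{ and }\ \|\phi\|_2\le Ce^q\quad\Longrightarrow\quad\|\phi^{=j}\|_2\le Ce^2q^{j/2}.\tag{9}$$

Let $W_j=\binom mj^{-1/2}\sum_{|S|=j}\chi_S$. Direct multiplication shows
$$TW_j=\sqrt{(j+1)(1-j/m)}\;W_{j+1}+\sqrt{j(1-(j-1)/m)}\;W_{j-1}.$$
Thus $W_j=h_{j,m}(T)$ for a polynomial $h_{j,m}$ of degree $j$. As $m\to\infty$, its coefficients converge to those of the orthonormal Hermite polynomial $h_j$.

**Lemma 4.4.** *Consider a sequence with $m\to\infty$ and $a_m\to a$. Let $g_m\ge0$ be functions on $\Omega_m$ such that*
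$$\mathsf E\big[(g_m+f_{a_m}(T))\,W_j\big]\to0\qquad\text{for every fixed }j>d.$$
*Then $\liminf\mathsf Eg_m\ge\gamma_d(a)$.*

*Proof.* We may assume that the lower limit is finite, and pass to a subsequence on which it is the limit. Define positive measures on $\mathbb R$ by $\nu_m(\cdot)=\mathsf E[g_m\mathbf 1\{T\in\cdot\}]$. The variable $T$ converges in distribution to $G$ with all moments bounded, so the hypothesis gives
$$\int h_{j,m}\,d\nu_m\to-\mathsf E[f_a(G)h_j(G)],\qquad j>d.$$
For even $j>d$ and large $m$, we have $h_{j,m}(t)\ge t^j/C_j-C_j$ for a constant $C_j>0$. So every moment of $\nu_m$ is bounded. Along a further subsequence, $\nu_m$ converges weakly, and with all its moments, to a finite positive measure $\nu$.

Define
$$p=\sum_{j\le d}\Big(\int h_j\,d\nu+\mathsf E[f_a(G)h_j(G)]\Big)h_j .$$
The measure $\nu$ and the signed measure $(p-f_a)\varphi\,dt$ have the same integral against every $h_j$. They therefore have the same moments. Summing the even moments gives, for every real $\lambda$,
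$$\int\cosh(\lambda t)\,d\nu=\int\cosh(\lambda t)\,(p-f_a)\varphi\,dt<\infty.$$
The Fourier transforms of both measures are thus entire and have the same Taylor coefficients, so the measures are equal.

Since $\nu\ge0$, it follows that $p\ge f_a$ everywhere. Hence $\lim\mathsf Eg_m=\nu(\mathbb R)=\mathsf E[p(G)-f_a(G)]\ge\gamma_d(a)$. □

**Proposition 4.5.** *Fix $d\ge1$, $\epsilon>0$ and $a\in\mathbb R$, and choose even integers $s_0$ with $a_m\to a$. If $\mathsf B$ is a fixed-basis or sparse bound of width $K\le n^{d+1-\epsilon}$, then on the instances $I(x,s_0)$,*
$$\liminf_{m\to\infty}\ \max_x\ \frac{\mathsf B-\mathrm{OPT}}{\sigma}\ \ge\ \gamma_d(a).$$

*Proof.* Suppose that, along a subsequence, the maximum is less than some $\theta<\gamma_d(a)$. Write $k=K+1$ and $f=f_{a_m}\circ T$. For each fixed $j>d$,
$$k\Big/\binom mj=O(m^{-\epsilon}).\tag{10}$$

*Fixed basis.* By Lemma 4.1, there are functions $R_x$ in a common space of dimension at most $k$, with $R_x(y)\ge f(xy)$ and $\mathsf E_y[R_x(y)-f(xy)]\le\theta$. In particular, $\|R_x\|_1\le C$. Take $\Lambda$ from Lemma 4.2(a) with $\delta=1/m$, and let $\phi_x=\mathbf 1_\Lambda R_x$. These functions again lie in a common space of dimension at most $k$. They satisfy $\|\phi_x\|_1\le C$ and $\|\phi_x\|_2\le Ckm$.

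Define
$$g_m(u)=\mathsf E_x\big[\mathbf 1_\Lambda(xu)\,(R_x(xu)-f(u))\big].$$
Then $g_m\ge0$, $\mathsf Eg_m\le\theta$, and
$$g_m(u)+f(u)=\mathsf E_x\phi_x(xu)+(1-\mathsf P(\Lambda))f(u).$$
Apply Lemma 4.2(b), and then (9) with $q=\ln(km)$. For $j>d$ this gives
$$\big|\mathsf E[(g_m+f)W_j]\big|\le\Big(k\Big/\binom mj\Big)^{1/2}Ce^2\ln^{j/2}(km)+\frac{\|f\|_2}{m},$$
which tends to 0 by (10). Lemma 4.4 now yields $\theta\ge\gamma_d(a)$, a contradiction.

*Sparse bound.* Take $x=(1,\dots,1)$. Lemma 4.1 gives a combination $R\ge f$ of $k$ subcube indicators with $\mathsf E[R-f]\le\theta$. Let $D=\lceil\ln^2m\rceil$. With probability $1-o(1)$, the pair restriction satisfies both $|m'-m/4|\le m^{2/3}$ and the conclusion of Lemma 4.3. Because $R-f\ge0$, for some such restriction the conditional mean of $R-f$ is at most $\theta+o(1)$.

Let $R'$ be the restricted function divided by $\beta$, and note that $\beta\to1$. By (7), the function $g=R'-f_{a_m/\beta}(T)$ on $\Omega_{m'}$ is nonnegative and has mean at most $\theta+o(1)$. Hence $\|R'\|_1\le C$. Since $R'$ has degree at most $D$, (8) gives $\|R'\|_2\le Ce^D$. Also, $R'$ has at most $kD^j$ nonzero coefficients on sets of size $j$. By Cauchy–Schwarz, (9) and (10), for $j>d$,
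$$\big|\mathsf E[R'W_j]\big|\le\Big(kD^j\Big/\binom{m'}j\Big)^{1/2}Ce^2D^{j/2}\to0.$$
Lemma 4.4, applied on $\Omega_{m'}$, again gives a contradiction. □

**Theorem 4.6.** *Fix $d\ge1$ and $\epsilon>0$, and let $\mathsf B$ be a fixed-basis or sparse bound of width at most $n^{d+1-\epsilon}$. As $n\to\infty$ through multiples of 12, there are instances satisfying Assumption 3.1, with sizes in $\{1,2\}$ and $\sigma^2=n/12$, on which*
$$\mathsf B-\mathrm{OPT}\ge(\Gamma_d-o(1))\,\sigma.$$

*Proof.* By Proposition 4.5, the supremum of $(\mathsf B-\mathrm{OPT})/\sigma$ over $x$ and $s_0$ has lower limit at least $\gamma_d(a)$ for every $a$. □

Theorems 3.4 and 4.6 together show that $\Gamma_d$ is the best possible coefficient of $\sigma$, from the width of $\mathrm{Poly}_d$ up to $n^{d+1-\epsilon}$.

**Corollary 4.7.** *Let $\mathsf B$ be a fixed-basis or sparse bound of width at most $n^{4-\epsilon}$. There are instances with sizes in $\{1,2\}$ and $b=\mu(N)$ on which*
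$$\mathrm{MCK}-\mathrm{OPT}=(1+o(1))\sqrt{n/(24\pi)}\qquad\text{and}\qquad\mathsf B\ge\mathrm{MCK}-o(\sqrt n).$$

*Proof.* Take $s_0=3m/2$ and $d=3$. The MCK gap does not depend on $x$. It equals $(1+o(1))\sigma/\sqrt{2\pi}$ by Theorem 3.4, Proposition 2.1, and Proposition 4.5 applied to $\mathrm{Poly}_1\le\mathrm{MCK}$. Now apply Proposition 4.5 to $\mathsf B$. □

### 4.3 Exponential Width

For larger widths we test against one bounded function whose Fourier coefficients are all small. The next two lemmas hold for every even $m$.

**Lemma 4.8.** *Let $m$ be even, $3\le\omega\le\sqrt m/2$, and $W=\cos(\omega T)$. Then $|\hat W(S)|\le e^{-\omega^2/2}$ for every $S$, and*
$$\mathsf E[f_0(T)\,W]\ge\frac1{4\pi\omega^2}.$$

*Proof.* Let $\Phi(t)=\mathsf E\cos(tT)=\cos^m(t/\sqrt m)\ge0$. The coefficient $\hat W(S)$ is the real part of
$$\big(\mathrm i\sin(\omega/\sqrt m)\big)^{|S|}\cos^{m-|S|}(\omega/\sqrt m).$$
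Since $\omega/\sqrt m<\pi/4$, its absolute value is at most $\Phi(\omega)\le e^{-\omega^2/2}$.

We have $f_0(t)=(t-|t|)/2$, $\ \mathsf E[TW]=0$, and $|t|=\frac2\pi\int_0^\infty(1-\cos\lambda t)\lambda^{-2}d\lambda$. Therefore
$$\mathsf E[f_0(T)W]=\frac1{2\pi}\int_0^\infty\frac{\Phi(\omega+\lambda)+\Phi(\omega-\lambda)-2\Phi(\omega)}{\lambda^2}\,d\lambda.$$
On $[2,\pi\sqrt m/2]$ we have $m\sin^2(t/\sqrt m)\ge4t^2/\pi^2>1$, so
$$\Phi''(t)=\cos^{m-2}(t/\sqrt m)\,\big(m\sin^2(t/\sqrt m)-1\big)\ge0.$$
The integrand is thus nonnegative for $\lambda\le1$.

For $\lambda\ge1$, the negative term contributes $-2\Phi(\omega)\ge-2e^{-\omega^2/2}\ge-1/(3\omega^2)$. Since $\Phi(t)\ge1-t^2/2$, the term $\Phi(\omega-\lambda)$ contributes at least $5/(6\omega^2)$ on $[\omega-1,\omega]$. All other contributions are nonnegative, so the integral is at least $1/(2\omega^2)$. □

**Lemma 4.9.** *Let $m$ be even, $k\ge2$ and $32\ln(4k)\le m$. For every space $V$ of functions on $\Omega_m$ of dimension at most $k$, there is an $x$ such that*
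$$\mathsf E_y\,|R(y)-f_0(T(xy))|\ge\frac1{128\pi\ln(4k)}\qquad\text{for all }R\in V.$$

*Proof.* For each $x$, let $R_x\in V$ minimize the left side, and let $\theta$ be the largest of these minima. We may assume $\theta\le1/2$. Then $\|R_x\|_1\le1$, because $\|f_0(T)\|_1\le1/2$. Take $\Lambda$ from Lemma 4.2(a) with $\delta=1/2$, so that $\|\mathbf 1_\Lambda R_x\|_2\le\sqrt{2k}$.

Let $\omega^2=8\ln(4k)$ and $W=\cos(\omega T)$. Lemmas 4.2(b) and 4.8 give
$$\theta\ \ge\ \mathsf E_{x,y}\big[\mathbf 1_\Lambda(y)\,(f_0(T(xy))-R_x(y))\,W(xy)\big]\ \ge\ \frac1{8\pi\omega^2}-\frac{\sqrt2\,k}{(4k)^4}\ \ge\ \frac1{16\pi\omega^2}.$$
The last step uses $\sqrt2\,\pi\ln(4k)\le2k^3$ for $k\ge2$. □

**Theorem 4.10.** *There is an absolute constant $c>0$ with the following property. Let $n$ be a multiple of 12, and let $\mathsf B$ be a fixed-basis or sparse bound of width $K$, where $2\le K\le e^{cn}$. Then some instance satisfying Assumption 3.1, with sizes in $\{1,2\}$ and $b=\mu(N)$, has*
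$$\mathsf B-\mathrm{OPT}\ge\frac{c\sqrt n}{\ln K}.$$

*Proof.* Take $s_0=3m/2$ and $k=K+1$. By choosing $c$ small, we may assume that $m$ is large and that $\ln K$ is at most a small multiple of $m$. For a fixed basis, the result then follows from Lemmas 4.1 and 4.9.

For the sparse bound, take $x=(1,\dots,1)$ and let $R\ge f_0(T)$ come from Lemma 4.1. Put $D=\lceil3\ln(8k)\rceil$. In the pair restriction, $m'$ is even with probability $1/2$. The inequality $m'\ge m/8$ and the conclusion of Lemma 4.3 each fail with probability at most $1/8$. So all three hold with probability at least $1/4$, and then $\beta\ge1/\sqrt2$. For some such restriction, the restricted function divided by $\beta$, denoted $R'$, satisfies
$$\|R'-f_0(T)\|_1\le4\sqrt2\;\mathsf E[R-f_0(T)].$$

The function $R'$ lies in the span $V$ of at most $k2^D$ characters $\chi_S$. For every $x'\in\Omega_{m'}$, the function $y'\mapsto R'(x'y')$ also lies in $V$, and it approximates $f_0(T(x'y'))$ with the same error. Since $\ln(4k2^D)=O(\ln K)$, Lemma 4.9 shows that this error is $\Omega(1/\ln K)$. Lemma 4.1 completes the proof. □

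## 5 Conclusions

Under Assumption 3.1, polynomials give the best leading term among all fixed or sparse approximations of comparable polynomial width. The $O(\sqrt n)$ gap that [4] proves for $b=\mu(N)$ is therefore tight for every such approximation, and MCK already has the best constant for all widths up to $n^{4-\epsilon}$. These are worst-case asymptotic statements, so they are compatible with the gains observed in [4] on instances with up to 20 items.

Two questions remain open. We do not have an upper bound matching Theorem 4.10 for superpolynomial widths. We also do not show that $\mathrm{Poly}_4$ can be solved in polynomial time, and it would be useful to find a tractable family of quartic approximations that attains $\Gamma_4$.

## Appendix A - Proof of Proposition 2.1

One-sided weighted approximation is a classical subject going back to Freud (see [13]), and we claim no novelty for the order of $\Gamma_d$. Since $f_a(t)=(t+a-|t-a|)/2$,
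$$2\gamma_d(a)=\inf\big\{\mathsf E[\,|G-a|-q(G)]:\ \deg q\le d,\ q(t)\le|t-a|\text{ on }\mathbb R\big\}.\tag{11}$$

*Degrees at most three.* The majorants $p=t$ and $p=a$ give
$$\gamma_1(a)\le\mathsf E(G-|a|)^+\le1/\sqrt{2\pi}.\tag{12}$$
A majorant $p$ of $f_0$ of degree at most 3 has no cubic term and has a nonnegative quadratic coefficient. So $\mathsf Ep(G)\ge p(0)\ge0$, and $\gamma_3(0)\ge-\mathsf Ef_0(G)=1/\sqrt{2\pi}$.

*Degree four.* The distribution with mass $2/3$ at 0 and mass $1/6$ at each of $\pm\sqrt3$ shares its first five moments with $G$. Hence every quartic $q\le|t|$ has $\mathsf Eq(G)\le1/\sqrt3$, and
$$\gamma_4(0)\ge\tfrac12\big(\sqrt{2/\pi}-1/\sqrt3\big)>0.110.$$

For the upper bound, (12) gives $\gamma_4(a)<0.142$ when $a^2\ge1/2$. Suppose $a^2\le1/2$. For any $\lambda>0$,
$$|t|-\frac{3t^2}{2\lambda}+\frac{t^4}{2\lambda^3}=\frac{|t|\,(|t|-\lambda)^2(|t|+2\lambda)}{2\lambda^3}\ge0.$$
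Use this minorant of $|t|$, shifted by $a$, with $\lambda^2=3(1+a^2)$. Since $\mathsf E(G-a)^4\le3(1+a^2)^2$, its mean is at least $\sqrt{(1+a^2)/3}$. The even function $a\mapsto\mathsf E|G-a|$ has second derivative $2\varphi(a)\le\sqrt{2/\pi}$. By (11),
$$\gamma_4(a)\le\tfrac12\Big(\sqrt{2/\pi}\,(1+a^2/2)-\sqrt{(1+a^2)/3}\Big).$$
The right side increases with $a^2$ and is less than $0.146$ at $a^2=1/2$.

*Lower bound for general $d$.* Let $p\ge f_0$ have degree at most $d$, with $\mathsf E[p(G)-f_0(G)]\le1/2$. Then $\mathsf E|p(G)|\le1$. Applying (8) to $p(T)$ and letting $m\to\infty$ gives $\|p(G)\|_2\le e^d$. The $j$-th Hermite coefficient of $\cos\omega t$ has square at most $e^{-\omega^2}\omega^{2j}/j!$. These squares sum over $j\le d$ to at most $2^de^{-\omega^2/2}$. Thus
$$|\mathsf E[p(G)\cos\omega G]|\le4^de^{-\omega^2/4}.$$
Take $\omega^2=40d$ and let $m\to\infty$ in Lemma 4.8. This gives
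$$\mathsf E[p(G)-f_0(G)]\ge\mathsf E[(f_0(G)-p(G))\cos\omega G]\ge\frac1{160\pi d}-(4e^{-10})^d\ge\frac1{320\pi d}.$$

*Upper bound for general $d$.* Let $Y$ have density $J$ proportional to $(\sin t/t)^6$. Then
$$0\le\mathsf E|t+Y|-|t|=2\mathsf E(Y-|t|)^+\le C/(1+t^2).$$
The function $F(t)=(\sin t/t)^2+(\cos t/(t-\pi/2))^2$ lies between two positive multiples of $1/(1+t^2)$. So for a suitable constant $C'$, the function $\psi(t)=\mathsf E|t+Y|-C'F(t)$ satisfies
$$0\le|t|-\psi(t)\le C/(1+t^2).$$
The Fourier transform of $\psi''=2J-C'F''$ is bounded and supported in $[-6,6]$. Hence $|\psi^{(D)}|\le C_0\,6^D$ for all $D\ge2$, with $C_0$ an absolute constant.

Let $D=2\lfloor d/2\rfloor\ge2$ and $\omega>0$. Take the Taylor polynomial of degree $D-1$ at 0 of $\psi(\omega(t-a))/\omega$, subtract $C_0(6\omega t)^D/(\omega D!)$, and call the result $q$. By Taylor's theorem, $q(t)\le|t-a|$. Since $\mathsf EG^D/D!\le(e/D)^{D/2}$,
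$$\mathsf E[\,|G-a|-q(G)]\le\frac C{\omega^2}+\frac{2C_0}\omega\Big(\frac{36e\,\omega^2}D\Big)^{D/2}.$$
With $\omega^2=D/(72e)$, this is $O(1/d)$ uniformly in $a$, and (11) completes the proof. □
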